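\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\vet}[1]{\mathbf{#1}}
\newcommand{\De}{\boldsymbol{\Delta}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\pf}{\par\smallskip\noindent\emph{Proof}: }
\newcommand{\epf}{\hfill$\blacksquare$\par\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{property}{Property}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}

\title{The Stability Regions of the Deformed Consensus Protocol\\ on Undirected Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines all the subsets of the real line that occur as the region of asymptotic stability of the deformed consensus protocol $\dot{\vet x}=-(\vet I-s\vet A+s^2(\vet D-\vet I))\,\vet x$ on a finite connected undirected graph. Apart from three elementary cases, these regions have a common shape and are characterized by four conditions on the algebraic conjugates of their endpoints. In particular, they can consist of arbitrarily many intervals. As a by-product, a real number $\rho>1$ is shown to be the non-backtracking spectral radius of a finite graph if and only if it is an algebraic integer whose conjugates $\beta$ all satisfy $1<|\beta|\le\rho$. No bound is imposed on the size or the degrees of the graphs.
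\end{abstract}

\section{Introduction}

The Laplacian consensus protocol \cite{OM} is a basic model of agreement in multi-agent systems. Morbidi \cite{Mo} generalized it by replacing the Laplacian with the \emph{deformed Laplacian} $\De(s)$, a quadratic matrix polynomial in a real parameter $s$, and computed the stable values of $s$ for nine families of undirected graphs. For an arbitrary graph, \cite[Prop.~12]{Mo} proposes to decide asymptotic stability from the sign of $\det\De(s)$. This test is necessary but not sufficient (see Example~\ref{ex:prism}), and it does not say which stability regions can occur.

More is known through the Ihara--Bass formula \cite{Ba,KS}, which links $\De(s)$ to the non-backtracking matrix. If this matrix has spectral radius $\rho>1$, then $\De(s)$, a multiple of the Bethe Hessian, is positive definite for $|s|<1/\rho$ \cite{WF,SKZ}. The finite eigenvalues of $\De(s)$ lie in the closed unit disc and are not affected by the removal of leaves \cite{KS,GHN}, and the case of trees is settled in \cite{DOT}. As for the possible thresholds, $\rho$ is a weak Perron number, i.e., an algebraic integer with no conjugate of larger modulus (see Kwon \cite{Kw}), and the attainable values of $\rho$ are dense in $(1,\infty)$ \cite{LWY,CLWY}. For nonnegative integer matrices the attainable spectral radii were determined by Lind \cite{Li}. We know of no corresponding result for non-backtracking matrices, so that even the possible values of the first threshold $1/\rho$ appear not to have been identified.

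This paper gives a necessary and sufficient condition for a set to be the \emph{whole} stability region of a connected undirected graph (Theorem~\ref{th:main}). The main step is a construction which places all the thresholds exactly and simultaneously, and creates no other loss of stability. The non-backtracking analogue of Lind's theorem follows (Corollary~\ref{cor:rho}). The construction uses three existing ideas: encoding path lengths by polynomial matrices, as in \cite{KOR}; randomized rounding \cite{RT}; and assembling a finite graph from balanced rational local statistics, as in \cite{El}.

Sect.~\ref{s:prel} collects the background material. The classification is proved in Sect.~\ref{s:main}, and two consequences are drawn in Sect.~\ref{s:ext}. Sect.~\ref{s:ex} contains examples and Sect.~\ref{s:con} some open questions.

\section{Preliminaries}\label{s:prel}

Graphs are finite, undirected and simple. For a graph $\G=(V,E)$ with $n$ vertices, $\vet A$ is the adjacency matrix and $\vet D$ the degree matrix. We write $\vet M\succ0$ ($\vet M\succeq0$) if $\vet M$ is positive definite (semidefinite). Inequalities between vectors are entrywise. The \emph{conjugates} of an algebraic number are all the roots of its minimal polynomial over $\mathbb Q$, including the number itself.

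\begin{definition}[Core graph]
A core graph is a connected graph of minimum degree at least two which is not a cycle.\hfill$\diamond$
\end{definition}

\begin{definition}[Non-backtracking matrix $\vet B$]
The matrix $\vet B$ is indexed by the arcs of $\G$, i.e., the ordered pairs of adjacent vertices. Its entry in row $(u,v)$ and column $(v,w)$ is $1$ if $w\ne u$, and all other entries are $0$.\hfill$\diamond$
\end{definition}

\begin{property}[Spectral properties of $\vet B$]\label{p:B}
Let $\G$ be a core graph, $\rho$ the spectral radius of $\vet B$, and $r=1/\rho$.
\begin{enumerate}
\item $\det(\vet I-s\vet B)=(1-s^2)^{|E|-n}\det(\vet I-s\vet A+s^2(\vet D-\vet I))$ \cite{Ba}.
\item $\vet B$ is irreducible and $\rho>1$ \cite{KS}.
\item Let $h$ be the period of $\vet B$. By the Perron--Frobenius theorem \cite[Ch.~2]{BP}, the arcs can be colored by $\mathbb Z/h\mathbb Z$ so that each non-backtracking step adds $1$ to the color. Moreover, $\det(\vet I-s\vet B)=f(s^h)$ for an integer polynomial $f$ with $f(0)=1$, and $r^h$ is the only root of $f$ of modulus at most $r^h$.\hfill$\diamond$
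\end{enumerate}
\end{property}
Note that $h$ is even if $\G$ is bipartite. Otherwise $h$ divides the length of an odd cycle and is odd.

\begin{property}[P\'olya's theorem]\label{p:polya}
If a real polynomial $p$ is positive on $[0,\infty)$, then for all large $m$ every coefficient of $(1+s)^mp(s)$, up to its degree, is positive \cite[Th.~56]{HLP}. By rescaling $s$, the same holds for $(2+s)^mp(s)$.\hfill$\diamond$
\end{property}

We will also use the following standard test.

\begin{lemma}\label{l:Z}
Let $\vet M$ be real symmetric with nonpositive off-diagonal entries, and let $\vet z>0$. If $\vet M\vet z>0$, then $\vet M\succ0$. If $\vet M\vet z=0$, then $\vet M\succeq0$ is singular. If $\vet M\vet z<0$, then $\vet M$ has a negative eigenvalue.
\end{lemma}
\pf For $y_i=z_iu_i$ we have $\vet y^T\vet M\vet y=\sum_iz_i(\vet M\vet z)_iu_i^2-\sum_{i<j}M_{ij}z_iz_j(u_i-u_j)^2$. This gives the first two claims, and the third on taking all $u_i=1$.\epf

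\section{Stability regions of the deformed consensus protocol}\label{s:main}

\subsection{Problem formulation}

The deformed consensus protocol \cite{Mo} on a connected graph $\G$ is
\begin{equation}\label{e:sys}
\dot{\vet x}(t)=-\De(s)\,\vet x(t),\qquad \De(s)=\vet I-s\vet A+s^2(\vet D-\vet I),\quad s\in\mathbb R .
\end{equation}
It is asymptotically stable, marginally stable or unstable according as the least eigenvalue of $\De(s)$ is positive, zero or negative. It is convenient to work with the complement of the stability region.

\begin{definition}[Critical set]
$Z(\G)$ is the set of real $s$ for which $\De(s)$ is not positive definite.\hfill$\diamond$
\end{definition}

The set $Z(\G)$ is closed. At its boundary points $\De(s)\succeq0$ is singular, so system \eqref{e:sys} is marginally stable there. Since $\det\De(0)=1$, these points are finite in number.

\begin{problem}\label{prob}
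Find all the sets $Z\subset\mathbb R$ such that $Z=Z(\G)$ for some connected graph $\G$.\hfill$\diamond$
\end{problem}

The answer will be expressed through the following notion.

\begin{definition}[Admissible set]
Let $Z_0=U\cup[r,1]$, where $0<r<1$ and $U\subset(-1,-r)$ is a finite, possibly empty, union of compact intervals and points. The \emph{thresholds} of $Z_0$ are $r$ and the boundary points of $U$. A threshold is \emph{isolated} if it is an isolated point of $U$. We call $Z_0$ \emph{admissible} if:
\begin{itemize}
\item[(A1)] the reciprocal of every threshold is an algebraic integer;
\item[(A2)] every conjugate $\gamma\ne r$ of a threshold satisfies $r<|\gamma|<1$;
\item[(A3)] every negative real conjugate of a threshold belongs to $U$;
\item[(A4)] no isolated threshold is conjugate to a non-isolated threshold.\hfill$\diamond$
\end{itemize}
\end{definition}

\subsection{Stability conditions for special families of graphs}

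We begin with two known reductions (cf.\ \cite{GHN,DOT} and \cite{WF}), which we prove for completeness.

\begin{proposition}[Trees and unicyclic graphs]\label{pr:leaf}
Let $\G$ be connected.
\begin{itemize}
\item If $\G$ is a tree, then $Z(\G)=\{s:|s|\ge1\}$, and \eqref{e:sys} is unstable for $|s|>1$.
\item If $\G$ has exactly one cycle, then $Z(\G)=\{1\}$ if the cycle is odd and $Z(\G)=\{-1,1\}$ if it is even.
\item In all other cases, $Z(\G)$ is the critical set of a core graph.
\end{itemize}
\end{proposition}
\pf The diagonal entry of $\De(s)$ at a leaf is $1$, and its Schur complement is the deformed Laplacian of the graph without that leaf. Deleting leaves thus preserves the numbers of negative and zero eigenvalues. The process ends with a single vertex, for which $\De(s)=1-s^2$; with a cycle $C_m$, for which the eigenvalues are $1-2s\cos(2\pi j/m)+s^2$; or with a core graph.\epf

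Suppose next that $\G$ is obtained from a multigraph, with loops allowed, by replacing each edge with a path. We call the original vertices \emph{hubs} and the paths \emph{threads}. The symmetric \emph{hub matrix} $\vet M(s)$ is defined by
\begin{equation}\label{e:M}
(\vet M(s)\vet z)_v=z_v-\sum_{v\to v'}\frac{s^{l}z_{v'}-s^{2l}z_v}{1-s^{2l}} .
\end{equation}
The sum is over the threads leaving the hub $v$, with $l$ the length and $v'$ the other end. A loop is counted twice.

\begin{lemma}[Subdivided graphs]\label{l:sub}
For $-1<s<1$, the matrices $\De(s)$ and $\vet M(s)$ have the same number of negative eigenvalues and the same number of zero eigenvalues.
\end{lemma}
\pf Put $\phi_w(y,y')=(w^2y^2-2wyy'+w^2y'^2)/(1-w^2)$. The quadratic form of $\De(s)/(1-s^2)$ is $\sum_vz_v^2+\sum_{\{u,v\}\in E}\phi_s(z_u,z_v)$. Completing the square in $t$ gives
$$
t^2+\phi_w(y,t)+\phi_{w'}(t,y')=\frac{1-w^2w'^2}{(1-w^2)(1-w'^2)}\,(t-t_0)^2+\phi_{ww'}(y,y'),
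$$
with $t_0$ linear in $y,y'$. The coefficient of the square is positive for $|w|,|w'|<1$. Eliminate the inner vertices of the threads one at a time in this way. What remains is the sum of $z_v^2$ over the hubs and of $\phi_{s^l}(z_v,z_{v'})$ over the threads, which is the quadratic form of $\vet M(s)$.\epf

\subsection{Stability conditions for graphs of arbitrary topology}

The next proposition gives the general shape of a critical set. It is largely known, cf.\ \cite{KS,WF,GHN}.

\begin{proposition}[Shape of $Z(\G)$]\label{pr:shape}
Let $\G$ be a core graph and $r=1/\rho$. Then:
\begin{enumerate}
\item All complex zeros of $\det\De(s)$ satisfy $|s|\le1$.
\item $\De(s)\succ0$ for real $s$ with $|s|<r$ or $|s|>1$. Moreover, $\De(r)\succeq0$ is singular, and $\De(s)$ has a negative eigenvalue for $r<s<1$.
\item $Z(\G)=U\cup[r,1]$. If $\G$ is bipartite, then $U=[-1,-r]$. Otherwise $U\subset(-1,-r)$ is a finite union of compact intervals and points.
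\end{enumerate}
\end{proposition}
\pf For a complex unit vector $\vet z$ we have $\vet z^*\De(s)\vet z=1-\eta s+(\delta-1)s^2$, where $\delta=\vet z^*\vet D\vet z\ge2$ and $\eta=\vet z^*\vet A\vet z\in[-\delta,\delta]$. The nonreal roots of this quadratic have modulus $(\delta-1)^{-1/2}\le1$. For real $|s|>1$ its value is at least $(|s|-1)((\delta-1)|s|-1)>0$. This proves item 1 and definiteness for $|s|>1$. The claims for $|s|<r$ and $s=r$ follow by continuity from $\De(0)=\vet I$ and Property~\ref{p:B}.

Suppose that $\De(s)\succeq0$ with $0<s<1$. By the Perron--Frobenius theorem the least eigenvalue has an eigenvector $\vet z>0$, so $\De(s)\vet z\ge0$. Put $y_{(u,v)}=z_v-sz_u$. Then
$$(\vet y-s\vet B\vet y)_{(u,v)}=(\De(s)\vet z)_v\ge0 .$$
If $y_{(u,v)}<0$, it follows that $y_{(v,w)}<0$ for some $w$, and then $z_w<z_v$. This cannot continue indefinitely, so $\vet y\ge0$. Also $\vet y\neq0$, since $y_{(u,v)}+y_{(v,u)}>0$. Multiplying by the positive left Perron vector of $\vet B$ gives $s\rho\le1$. This proves item 2.

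If $\G$ is bipartite, $\De(-s)$ is similar to $\De(s)$. Otherwise $\De(-1)=\vet D+\vet A\succ0$. In this case $h$ is odd, so $f((-r)^h)\ne0$ and $\De(-r)\succ0$. Item 3 follows.\epf

\begin{proposition}[Arithmetic constraints]\label{pr:nec}
For every core graph $\G$ there are an admissible set $Z_0$ and an integer $h\ge1$ such that $Z(\G)=\{s\in\mathbb R:s^h\in Z_0\}$.
\end{proposition}
\pf Let $h$ and $f$ be as in Property~\ref{p:B}, and let $\alpha\in(-1,1)$ be a root of $f$. Since $f(0)=1$, the number $1/\alpha$ is an algebraic integer. Every conjugate $\gamma$ of $\alpha$ is a root of $f$, so $|\gamma|\le1$ by Prop.~\ref{pr:shape}. If $|\gamma|=1$, then $1/\gamma=\bar\gamma$ is also a conjugate. The minimal polynomial of $\alpha$ then shares a root with its reversal, so $1/\alpha$ is a conjugate, which is impossible. Hence
\begin{equation}\label{e:conj}
\gamma=r^h\quad\text{or}\quad r^h<|\gamma|<1 .
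\end{equation}

Let $\G$ be bipartite. Choose $m\geq 1$ such that $\gamma^m>0$ for every conjugate $\gamma$ of $r^h$ whose argument lies in $\pi\mathbb Q$. Then $r^{hm}$ has no negative conjugate, and $[r^{hm},1]$ is admissible by \eqref{e:conj}. Since $hm$ is even, the statement holds with exponent $hm$.

Let $\G$ be nonbipartite, so that $h$ is odd, and put $Z_0=\{s^h:s\in Z(\G)\}$. Its thresholds are roots of $f$, which gives (A1) and (A2). If $\gamma$ is a negative conjugate of a threshold, then $\De$ is singular at the real $h$-th root of $\gamma$, which gives (A3).

For (A4), take as hubs the vertices of degree at least three. Any two arcs leaving a hub $v$ have a common predecessor, so all of them have the same color $c(v)$. A thread of length $l$ from $v$ to $v'$ gives $c(v')=c(v)+l$, and its reversal gives $c(v)=c(v')+l$. Thus $h\mid 2l$, and so $h\mid l$. Therefore $\vet M(s)=\vet M_0(s^h)$, where $\vet M_0(u)$ has entries in $\mathbb Q(u)$ without poles in $|u|<1$. By Lemma~\ref{l:sub}, a point $u\in(-1,1)$ lies outside $Z_0$ if and only if $\vet M_0(u)\succ0$.

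Let $\alpha$ be an isolated threshold and $\gamma$ a real conjugate of it. The leading principal minors of $\vet M_0$ are positive on a punctured neighborhood of $\alpha$, so they vanish to even order (possibly zero) at $\alpha$. Since they belong to $\mathbb Q(u)$, they vanish to the same orders at $\gamma$, and have constant signs on a punctured neighborhood of $\gamma$. By Sylvester's criterion, $\vet M_0\succ0$ on both sides of $\gamma$ or on neither. Hence $\gamma$ is not a non-isolated threshold.\epf

\subsection{Graphs with a prescribed stability region}

We now prove the converse. Fix an admissible set $Z_0=U\cup[r,1]$ and put $\rho=1/r$. Let $P\in\mathbb Z[X]$ be the product of the distinct minimal polynomials of the reciprocals of the thresholds, those of the isolated thresholds being squared. By (A1), (A2) and (A4):
\begin{itemize}
\item $P$ is monic, $\rho$ is a simple root, and all other roots $\beta$ satisfy $1<|\beta|<\rho$;
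\item for $\alpha\in\partial U$, the multiplicity $\mu_\alpha$ of the root $1/\alpha$ is $2$ if $\alpha$ is isolated and $1$ otherwise.
\end{itemize}
Let $d=\deg P$, $P_0(X)=P(X)/(X-\rho)$ and $p_0(s)=s^{d-1}P_0(1/s)$.

The proof has three parts. We first find a $2\times2$ matrix polynomial with positive coefficients that has the desired signs on $[-1,0]$. We then build a graph that imitates it and has an exact null vector at the reciprocal of every root of $P$. Finally we compute the critical set of this graph.

\begin{lemma}[Polynomial model]\label{l:ab}
There are polynomials $a(s)=\sum_{j=0}^ga_js^j$ and $b(s)=\sum_{j=0}^gb_js^j$, with $g\ge d-1$ and all $a_j,b_j>0$, such that:
\begin{enumerate}
\item $a(r)+b(r)=1$, and $p_0$ divides $a-b$;
\item $\min(a+b,\,a-b)$ is positive on $[-1,0]\setminus U$ and negative on $\operatorname{int}U$;
\item at each $\alpha\in\partial U$, $b(\alpha)>0$ and $a-b$ has a zero of order exactly $\mu_\alpha$.
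\end{enumerate}
\end{lemma}
\pf We have $p_0(0)=1$, and by (A3) the roots of $p_0$ in $[-1,0]$ lie in $U$. Let $C$ be the set of those in $\operatorname{int}U$. Let $p_-$ be $p_0$ multiplied by $1-s/\gamma$ for each $\gamma\in C$ of odd multiplicity. On $[-1,0]$, $p_-$ changes sign exactly at the non-isolated thresholds. Hence $p_->0$ on $[-1,0]\setminus U$ and $p_-<0$ on $(\operatorname{int}U)\setminus C$. Put
$$p_+(s)=c\,(1+s^2)^t\prod_{\gamma\in C}\big((s-\gamma)^2-\epsilon^2\big),\qquad c>0.$$
For small $\epsilon>0$ this is negative on $C$ and positive on $\mathbb R\setminus\operatorname{int}U$. Choose the integer $t$ so that $\deg p_+>\deg p_-$, and then $c$ so that $p_+>|p_-|$ on $[0,\infty)$. By Property~\ref{p:polya}, for large $m$ the polynomials
$$a=c'(2+s)^m(p_++p_-),\qquad b=c'(2+s)^m(p_+-p_-),\qquad c'>0,$$
have the same degree and positive coefficients. Choose $c'$ so that $a(r)+b(r)=1$. All claims follow from $a\pm b=2c'(2+s)^mp_\pm$.\epf

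To treat all the roots of $P$ at once, we work in the rings
$$\mathcal O=\mathbb Z[X]/(P)\ \subset\ K=\mathbb Q[X]/(P)\ \subset\ K_{\mathbb R}=\mathbb R[X]/(P)\cong\mathbb R\times\mathbb R[X]/(P_0).$$
Elements are identified with polynomials of degree less than $d$, and $\|\cdot\|$ is the largest absolute value of a coefficient. This norm is submultiplicative up to a constant. The elements $X$ and $X^l\pm1$, $l\ge1$, are invertible in $K$. Let $e=(1,0)$ and $\theta_\sigma=(1,\sigma)$, $\sigma=\pm1$, in the product decomposition. The location of the roots of $P$ gives, for some $\kappa<1$ and as $l\to\infty$,
\begin{equation}\label{e:pow}
\|X^{-l}\|=O(\kappa^l),\qquad \rho^{-l}X^l\to e .
\end{equation}
Item 1 of Lemma~\ref{l:ab} gives
\begin{equation}\label{e:id}
a(X^{-1})\,\theta_\sigma+b(X^{-1})\,\theta_{-\sigma}=e .
\end{equation}
Finally, put $F_l(z,z')=(X^lz'-z)/(X^{2l}-1)$, which is the summand of \eqref{e:M} at $s=1/X$. In what follows $k\to\infty$ through odd integers, with $Z_0$, $a$, $b$ fixed. All estimates are uniform over the hubs.

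\begin{proposition}[Exact null vector]\label{pr:exact}
For every large odd $k$ there is a core graph $\G_k$, with a sign $\sigma_v=\pm1$ and a label $z_v\in K$ at each hub $v$, such that:
\begin{enumerate}
\item The hubs are partitioned into pairs of \emph{twins} of opposite signs. For $0\le j\le g$, each hub has $\frac12\rho^k(a_j+o(1))$ loops of length $k+j$, and $\rho^k(b_j+o(1))$ threads of length $k+j$ to its twin.
\item All other threads, called \emph{tuning threads}, have even length at least $\sqrt k$ and both ends of the same sign. Each hub meets at most $k^{O(1)}$ of them.
\item $z_v=\theta_{\sigma_v}+o(1)$, and the following equation holds in $K$ at every hub:
\begin{equation}\label{e:bal}
z_v=\sum_{v\to v'}F_l(z_v,z_{v'}).
\end{equation}
\end{enumerate}
\end{proposition}
\pf We solve \eqref{e:bal} separately at each hub, using random choices whose averages allow the hubs to be glued together. Put
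$$k_1=2\lceil\sqrt k\,\rceil,\qquad k_2=k_1\prod_{j=0}^g(k+j),\qquad T=kk_2,\qquad N=|P(0)|^{k_1},$$
$$\Lambda=2^{-T}\mathcal O,\qquad Y=\{0\}\cup\{2^{-t}X^p:\ k_1\le t\le T,\ 0\le p<d\}\subset\Lambda,\qquad R=|Y| .$$
Thus $N=2^{O(\sqrt k)}$ and $R=k^{O(1)}$. Since $P(0)\in X\mathcal O$, we have $N\Lambda\subset X^{k_1}\Lambda$. Choose $\hat\theta_\sigma\in\Lambda$ within $2^{-T}$ of $\theta_\sigma$, and integers $m_j=\rho^kb_j+O(N)$ such that
\begin{equation}\label{e:deg}
\textstyle\sum_jm_j+2R^2\equiv1\pmod N .
\end{equation}

A hub of \emph{type} $(\sigma,y)\in\{\pm1\}\times Y$ has sign $\sigma$ and label $z=\hat\theta_\sigma+y$. Its twin has type $(-\sigma,y)$ and label $\tilde z=\hat\theta_{-\sigma}+y$. The hub will have:
\begin{itemize}
\item $m_j$ threads to its twin and $\ell_j$ loops, all of length $k+j$, for $0\le j\le g$;
\item $R+\xi_i(y')$ ends of tuning threads of length $k_i$ leading to hubs of type $(\sigma,y')$, for $i=1,2$ and $y'\in Y$, where $\sum_{y'}\xi_i(y')=0$.
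\end{itemize}
Put $J_i=X^{k_i}/(X^{2k_i}-1)$ and
$$\Gamma(\ell)=z-\sum_jm_jF_{k+j}(z,\tilde z)-2\sum_j\ell_jF_{k+j}(z,z)-R\sum_{i=1}^2\sum_{y'\in Y}F_{k_i}(z,\hat\theta_\sigma+y').$$
Equation \eqref{e:bal} at this hub then reads
\begin{equation}\label{e:loc}
\Gamma(\ell)=J_1\tau_1+J_2\tau_2,\qquad \tau_i=\sum_{y'\in Y}\xi_i(y')\,y' .
\end{equation}
For each type, Steps 1--3 produce a random integer solution $(\ell,\xi_1,\xi_2)$ of \eqref{e:loc} with $\mathbb E\,\xi_i=0$. It takes finitely many values, with rational probabilities.

\smallskip\noindent\emph{Step 1: the loops.}
Regard $\rho^{-k}X^k\Gamma(\ell)$ as an affine function of the real variables $t_j=2\rho^{-k}\ell_j$. By \eqref{e:pow}, the last sum in $\Gamma$ contributes $O(R^2\kappa^{k_1})=o(1)$ to it, and its coefficients converge to those of
$$(t_j)\ \longmapsto\ e-b(X^{-1})\,\theta_{-\sigma}-\theta_\sigma\sum_{j=0}^gt_jX^{-j}.$$
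This limit vanishes at $t_j=a_j$ by \eqref{e:id}. It maps onto $K_{\mathbb R}$, since $\theta_\sigma$ is invertible and $1,X^{-1},\dots,X^{1-d}$ is a basis. For large $k$ there is therefore a real solution of $\Gamma(\ell^*)=0$ with $2\ell_j^*=\rho^k(a_j+o(1))$. As a linear system in $\ell$, this equation has rational coefficients, so its rational solutions are dense in its real ones and we may take $\ell^*$ rational.

Round each $\ell^*_j$ at random, up or down, to a multiple $\ell_j$ of $N$, with $\mathbb E\,\ell_j=\ell^*_j$. Then
$$\mathbb E\,\Gamma(\ell)=0,\qquad\|\Gamma(\ell)\|=O(N\kappa^k).$$

\smallskip\noindent\emph{Step 2: the elements $\tau_1,\tau_2$.}
Fix an outcome $\ell$. Every length $l$ in use divides $k_2$ and is at least $k_1$. Hence $S_l=(X^{2k_2}-1)/(X^{2l}-1)$ is an integer polynomial congruent to $1$ modulo $X^{2l}$, and
$$(X^{2k_2}-1)F_l(z,z')=S_l\,(X^lz'-z)\in -z+X^{k_1}\Lambda\qquad(z,z'\in\Lambda).$$
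The degree $\nu=\sum m_j+2\sum\ell_j+2R^2$ of the hub is $1$ modulo $N$ by \eqref{e:deg}. Consequently
$$(X^{2k_2}-1)\,\Gamma(\ell)\in(\nu-1)z+X^{k_1}\Lambda=X^{k_1}\Lambda .$$
Write this element as $X^{k_1}\eta$ with $\eta\in\Lambda$. The first equation in \eqref{e:loc} becomes
$$\eta=S_{k_1}\tau_1+X^{k_2-k_1}\tau_2 .$$
Since $S_{k_1}(0)=1$, the two coefficients generate the unit ideal of $\mathbb Z[X]$, so there is a solution in $\Lambda^2$. Adding $(-X^{k_2-k_1}\omega,\,S_{k_1}\omega)$, $\omega\in\Lambda$, gives further solutions. Thus $\tau_2$ may be any element of a certain coset of $S_{k_1}\Lambda$.

The generators $2^{-T}S_{k_1}X^p$, $0\le p<d$, of this lattice form a $\mathbb Q$-basis of $K$, and have norm at most $2^{-T+O(k_2)}=O(2^{-k})$. Let $c_p\in\mathbb Q$ be the coordinates of one element of the coset in this basis. Replace each $c_p$ by a random element of $(c_p+\mathbb Z)\cap(-1,1)$ with mean zero. This defines $\tau_2$, with $\mathbb E\,\tau_2=0$ and $\|\tau_2\|=O(2^{-k})$. The corresponding $\tau_1\in\Lambda$ is
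$$\tau_1=(X^{k_1}-X^{-k_1})\big(\Gamma(\ell)-J_2\tau_2\big).$$
Averaging also over $\ell$ gives $\mathbb E\,\tau_1=0$, and $\|\tau_1\|\le2^{O(\sqrt k)}(\kappa^k+2^{-k})$. For large $k$, both norms are at most $2^{-k_1}$ in every outcome.

\smallskip\noindent\emph{Step 3: the tuning threads.}
Fix $i$ and $p$. The coefficient of $X^p$ in $\tau_i$ is $2^{-T}q_T$, where $q_T$ is an integer with $|q_T|\le2^{T-k_1}$. For $t=T,T-1,\dots,k_1+1$, let $\delta_t=0$ if $q_t$ is even, let $\delta_t=\pm1$ with equal probabilities if $q_t$ is odd, and put $q_{t-1}=(q_t-\delta_t)/2$. By induction $|q_t|\le2^{t-k_1}$. With $\delta_{k_1}=q_{k_1}$, we obtain
$$2^{-T}q_T=\sum_{t=k_1}^T\delta_t2^{-t},\qquad\delta_t\in\{-1,0,1\}.$$
The digits with $t>k_1$ have mean zero by construction. Since $\mathbb E\,\tau_i=0$, so does $\delta_{k_1}$. Set $\xi_i(2^{-t}X^p)=\delta_t$ and, after doing this for all $p$, set $\xi_i(0)=-\sum_{y'\ne0}\xi_i(y')$. Then \eqref{e:loc} holds, $|\xi_i(y')|<R$, and $\mathbb E\,\xi_i=0$.

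\smallskip\noindent\emph{Step 4: gluing.}
Let $L$ be an even common denominator of all the probabilities, for all types. Take $L$ hubs of each type, and distribute the outcomes $(\ell,\xi_1,\xi_2)$ among them exactly in proportion to their probabilities. Pair the hubs of types $(1,y)$ and $(-1,y)$ as twins, and add the loops and the threads between twins.

Since $\mathbb E\,\xi_i=0$, the hubs of type $(\sigma,y)$ have in total exactly $LR$ ends of length $k_i$ intended for type $(\sigma,y')$. For $y\ne y'$, match these with the $LR$ ends of the same length intended for the opposite direction. For $y=y'$, match them among themselves, which is possible since $LR$ is even. Now \eqref{e:bal} holds at every hub. All threads have length at least three, so the resulting graph is simple. Any connected component of it can be taken as $\G_k$.\epf

\begin{proposition}[Critical set of $\G_k$]\label{pr:suff}
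For all large odd $k$ we have $Z(\G_k)=Z_0$, and system \eqref{e:sys} on $\G_k$ is unstable at every interior point of $Z_0$.
\end{proposition}
\pf By Lemma~\ref{l:sub} we may work with $\vet M(s)$ for $|s|<1$. Matrix errors are measured in the maximum row-sum norm. For symmetric matrices this bounds the spectral norm, whatever the number of hubs. By \eqref{e:bal}, each entry of $\vet M(1/X)\,\vet z(X)$, viewed as a rational function, vanishes at every root of $P$ to at least the multiplicity of that root.

\smallskip\noindent\emph{Step 1: the positive threshold.}
We have $\vet M(r)\,\vet z(\rho)=0$ and $z_v(\rho)=1+o(1)>0$. The off-diagonal entries of $\vet M(r)$ are nonpositive, so $\vet M(r)\succeq0$ is singular by Lemma~\ref{l:Z}. By Prop.~\ref{pr:shape}, the non-backtracking spectral radius of $\G_k$ is $1/r$. Also $\G_k$ is nonbipartite, since it has cycles of length $k$. It remains to consider $-1<s<0$.

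\smallskip\noindent\emph{Step 2: two estimates.}
Define $\vet W(s)$ by $(\vet W(s)\vet y)_v=\sum_{v\to v'}s^ly_{v'}$. Let $\vet H(s)$ be block diagonal, with one block
$\left[\begin{smallmatrix}a(s)&b(s)\\ b(s)&a(s)\end{smallmatrix}\right]$
for each pair of twins. Its eigenvalues are $a(s)\pm b(s)$. By Prop.~\ref{pr:exact}, uniformly for complex $|s|\le1$,
\begin{equation}\label{e:W}
\vet W(s)=\rho^ks^k\big(\vet H(s)+o(1)\big)+O\big(k^{O(1)}|s|^{\sqrt k}\big).
\end{equation}
In the quadratic form of $\vet M(s)-\vet I+\vet W(s)$, a thread with $w=s^l$ contributes
$\frac{w^2}{1-w^2}(y_v^2-2wy_vy_{v'}+y_{v'}^2)$, which is nonnegative for $-1<w<1$. Hence
\begin{equation}\label{e:low}
\vet M(s)\succeq\vet I-\vet W(s),\qquad -1<s<1 .
\end{equation}
On compact subsets of the open unit disc, the same expression shows that $\vet M-\vet I+\vet W=O(\rho^k|s|^{2k})+o(1)$. Therefore, uniformly on compact subsets of the annulus $r<|s|<1$,
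\begin{equation}\label{e:asy}
\vet M(s)=-\rho^ks^k\big(\vet H(s)+o(1)\big).
\end{equation}
Note that $-\rho^ks^k>0$ for $s<0$, because $k$ is odd.

\smallskip\noindent\emph{Step 3: near a negative threshold.}
Let $\alpha\in\partial U$. Fix, independently of $k$, a closed disc $\Omega_\alpha$ centered at $\alpha$ and contained in the annulus, such that $a-b$ has no other zero in $\Omega_\alpha$ and $b>0$ on $\Omega_\alpha\cap\mathbb R$. On this disc put
$$\hat z_v(s)=\sigma_v+(z_v-\theta_{\sigma_v})(1/s)=\sigma_v+o(1).$$
Since $P_0$ divides $\theta_\sigma-\sigma$, the difference $\hat z_v(s)-z_v(1/s)$ vanishes at $\alpha$ to order at least $\mu_\alpha$. So does the holomorphic function
$$\psi_v(s)=-\frac{\sigma_v\,(\vet M(s)\hat{\vet z}(s))_v}{\rho^ks^k}.$$
By item 3 of Lemma~\ref{l:ab}, $\psi_v/(a-b)$ is then holomorphic on $\Omega_\alpha$. By \eqref{e:asy}, $\psi_v=a-b+o(1)$, so this quotient is $1+o(1)$ on the boundary circle. By the maximum principle it is $1+o(1)$ on the whole disc. For large $k$, every $\psi_v$ thus has exactly the sign of $a-b$ on $\Omega_\alpha\cap\mathbb R$.

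Let $\boldsymbol\Sigma=\operatorname{diag}(\sigma_v)$ and $s\in\Omega_\alpha\cap\mathbb R$. The off-diagonal entries of $\boldsymbol\Sigma\vet M(s)\boldsymbol\Sigma$ are nonpositive. For twins this follows from \eqref{e:asy} and $b(s)>0$. Any other two hubs can only be joined by tuning threads, which have even length and ends of equal sign. Apply Lemma~\ref{l:Z} to this matrix and the positive vector $\boldsymbol\Sigma\hat{\vet z}(s)$, whose image has entries $\rho^k|s|^k\psi_v(s)$. It shows that the least eigenvalue of $\vet M(s)$ has the sign of $a-b=\min(a+b,a-b)$. By Lemma~\ref{l:ab}, this sign is positive outside $U$, zero at $\alpha$, and negative in $\operatorname{int}U$.

\smallskip\noindent\emph{Step 4: the remaining points.}
Remove the interiors of the discs from $[-1,0]$. What remains is the union of two compact sets independent of $k$, namely $C_-\subset\operatorname{int}U$ and $C_+$ disjoint from $U$. On $C_-$ the least eigenvalue of $\vet H(s)$ is bounded above by a negative constant, so $\vet M(s)$ has a negative eigenvalue by \eqref{e:asy}. On $C_+$ we have $\vet H(s)\succeq2c\vet I$ for some $c>0$. For $s\in C_+\setminus\{-1\}$, \eqref{e:W} and \eqref{e:low} give
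$$\vet M(s)\succeq\big(1+c\rho^k|s|^k-k^{O(1)}|s|^{\sqrt k}\big)\,\vet I .$$
Fix $r'\in(r,1)$. For $|s|\le r'$ the last term is $o(1)$. For $|s|\ge r'$ it is dominated by the middle term, which grows exponentially. Hence $\vet M(s)\succ0$ for large $k$.\epf

We can now solve Problem~\ref{prob}. The outcome is summarized in Table~\ref{tab}.

\begin{theorem}[Classification of the stability regions]\label{th:main}
A set $Z\subset\mathbb R$ is the critical set of a finite connected undirected graph if and only if one of the following holds:
\begin{itemize}
\item $Z$ is $\{s:|s|\ge1\}$, $\{1\}$ or $\{-1,1\}$;
\item $Z=\{s\in\mathbb R:\ s^h\in Z_0\}$ for an admissible set $Z_0$ and an integer $h\ge1$.
\end{itemize}
For every such $Z$, the graph can be chosen so that system \eqref{e:sys} is asymptotically stable outside $Z$, marginally stable on the boundary of $Z$, and unstable in the interior of $Z$.
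\end{theorem}
\pf Necessity follows from Props.~\ref{pr:leaf} and~\ref{pr:nec}. The first three sets are realized by a tree, an odd cycle and an even cycle. Given $Z_0$ and $h$, take $\G_k$ from Prop.~\ref{pr:suff} and replace each of its edges by a path of length $h$. The result is a core graph. With the vertices of $\G_k$ as hubs, its hub matrix is $\De_{\G_k}(s^h)/(1-s^{2h})$. Lemma~\ref{l:sub} gives all the claims for $|s|<1$. Prop.~\ref{pr:shape} gives them for $|s|\ge1$, since the new graph is bipartite exactly when $h$ is even.\epf

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|}\hline
\textbf{Connected graph} & \textbf{Critical sets that occur}\\ \hline\hline
Tree & $\{s:|s|\ge1\}$\\ \hline
One cycle, of odd length & $\{1\}$\\ \hline
One cycle, of even length & $\{-1,1\}$\\ \hline
Several cycles, bipartite & $\{s:s^h\in Z_0\}$, $Z_0$ admissible, $h$ even\\ \hline
Several cycles, nonbipartite & $\{s:s^h\in Z_0\}$, $Z_0$ admissible, $h$ odd\\ \hline
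\end{tabular}
\caption{The values of $s$ for which protocol \eqref{e:sys} is not asymptotically stable.}\label{tab}
\end{table}

\section{Extensions}\label{s:ext}

\subsection{Non-backtracking spectral radii}

Keeping only the positive threshold gives the analogue of Lind's theorem \cite{Li}.

\begin{corollary}\label{cor:rho}
A real number $\rho>1$ is the spectral radius of the non-backtracking matrix of a finite graph if and only if it is an algebraic integer whose conjugates $\beta$ all satisfy $1<|\beta|\le\rho$.
\end{corollary}
\pf No closed walk of $\vet B$ uses a pendant edge, so deleting leaves preserves the nonzero spectrum of $\vet B$. After passing to a component, we may thus assume that the graph is a core graph. Then $\rho$ is an eigenvalue of an integer matrix, and the bounds follow from \eqref{e:conj} with $\alpha=r^h$.

For the converse we use a theorem of Boyd \cite{Bo}: if an irreducible integer polynomial has exactly $m$ roots of maximal modulus, one of which is real and positive, then it is a polynomial in $X^m$. Thus each conjugate of modulus $\rho$ is $\rho$ times a root of unity. Choose $h\geq 1$ such that $\beta^h>0$ for every conjugate $\beta$ with argument in $\pi\mathbb Q$. Then $[\rho^{-h},1]$ is admissible. The core graph constructed in Theorem~\ref{th:main} has least positive critical value $1/\rho$, and Prop.~\ref{pr:shape} completes the proof.\epf

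\subsection{Arbitrary patterns of stability intervals}

The arithmetic conditions disappear if an arbitrarily small error is allowed.

\begin{corollary}\label{cor:dense}
Let $0<r<1$, let $U\subset(-1,-r)$ be any finite union of compact intervals and points, and let $\epsilon>0$. The thresholds of $U\cup[r,1]$ can be moved by less than $\epsilon$, keeping their strict order, so that the resulting set is the critical set of a connected graph. In particular, the number of stability intervals is unbounded.
\end{corollary}
\pf For odd $h$, replace each threshold $\alpha$ by $\operatorname{sgn}(\alpha)\lceil|\alpha|^{-h}\rceil^{-1/h}$, which tends to $\alpha$ as $h\to\infty$. The $h$-th powers of the new thresholds are reciprocals of integers and have no other conjugates. For large $h$ they therefore define an admissible set, and Theorem~\ref{th:main} applies.\epf

\section{Examples}\label{s:ex}

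\begin{example}[The determinant test]\label{ex:prism}
The prism over the cycle $C_9$ is $3$-regular, with $n=18$ and adjacency eigenvalues $\lambda=\pm1+2\cos(2\pi j/9)$. The least one, $-1-2\cos(\pi/9)<-2.87$, is double, and all the others are at least $-2$. The eigenvalues of $\De(-0.7)$ are $1.98+0.7\lambda$, so exactly two are negative and none is zero. Thus $\det(-\De(-0.7))>0$ and \cite[Prop.~12]{Mo} predicts asymptotic stability, whereas the system is unstable.\hfill$\diamond$
\end{example}

\begin{example}[Rational thresholds]
The set $[-\frac12,-\frac13]\cup\{-\frac14\}\cup[-\frac15,-\frac16]\cup[\frac17,1]$ is admissible. Hence some connected graph has exactly its complement as stability region.\hfill$\diamond$
\end{example}

\begin{example}[Quadratic thresholds]
The golden ratio is a Perron number, but its other conjugate lies inside the unit disc, so it is not a non-backtracking spectral radius. Its double $1+\sqrt5$ is one, by Corollary~\ref{cor:rho}. Put $r=1/(1+\sqrt5)$ and $\gamma=1/(1-\sqrt5)$. By (A3), $[r,1]$ is not a critical set. By (A4), neither is $\{\gamma\}\cup[r,1]$. In both cases $h$ would have to be odd, and $\gamma^h$ is a negative conjugate of $r^h$. On the other hand, $[\gamma,-\frac12]\cup[r,1]$ is admissible, and so it is a critical set.\hfill$\diamond$
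\end{example}

\section{Conclusions and future work}\label{s:con}

We have characterized the stability regions of the continuous-time deformed consensus protocol on connected undirected graphs, and deduced which numbers are non-backtracking spectral radii. The graphs that we construct are very large and have vertices of high degree. It would be useful to know the least order of a graph with a given critical set, and which sets remain attainable under a degree bound. Directed graphs, where stability can also be lost through oscillations \cite{Mo}, are not covered by our results.

\end{document}
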